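# Identifiability of deep generative models with infinitely many neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model with a Gaussian mixture prior and an injective ReLU decoder is identifiable up to an affine map, whatever the size of the network. We ask whether this remains true for infinite networks, which need not be affine on any open set. We prove identifiability for all decoders whose second derivative vanishes in measure. These include (a) ReLU networks of countable width and depth with finite path norm, (b) shallow networks with a continuum of neurons on a purely unrectifiable set of finite length, and (c) maps that are approximable to error $o(N^{-2})$ with $N$ affine pieces per line. All three conditions are sharp, and (a) fails for softplus, GELU and SiLU. For finite networks we obtain a dichotomy: a concave penalty on path weights makes the model identifiable and estimable uniformly over all widths and depths if and only if its slope at zero is infinite. Every $\ell^p$ penalty with $p<1$ succeeds, and weight decay fails.

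## 1 Introduction

A learned representation can only be interpreted if the data determine it. For general nonlinear decoders they do not (Hyvärinen and Pajunen, 1999), and most remedies rely on observed side information (Khemakhem et al., 2020). Kivva et al. (2022) showed that a standard architecture needs none. If the prior is a Gaussian mixture and the decoder is injective, continuous and piecewise affine, then the data determine both up to an affine change of latent coordinates.

Their theorem places no bound on the size of the network, so it is natural to let that size be infinite. Their proof does not apply in this case. It starts from an open set on which the decoder is affine, and an infinite network can have kinks in every open set. Nor can one simply pass to a limit, because every continuous decoder is a limit of finite networks.

This paper determines how far identifiability extends beyond finite networks. The answer also matters for finite networks whose size is not fixed in advance.

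**Overview.** We study the model

$$X=f(Z)+\varepsilon,\qquad Z\sim P,\qquad f:\mathbb R^m\to\mathbb R^n,\quad m\le n, \tag{1}$$

where $P$ is a Gaussian mixture model (GMM) and $\varepsilon$ is independent noise. The property of ReLU decoders that produces identifiability turns out to be that *their second derivative vanishes in measure*. We call such decoders flat. A flat decoder can be nowhere locally affine, and it can be continuously differentiable and strictly convex.

| Decoders | Identifiable | Not identifiable |
|---|---|---|
| Countably many neurons | ReLU, finite path norm | ReLU with weights $O(1/i)$; smooth rectifiers with finite path norm |
| A continuum of neurons | Neurons on a purely unrectifiable set of $\sigma$-finite length | Neurons on a line |
| Approximable with $N$ pieces per line | Error $o(N^{-2})$ | Error $O(N^{-2})$ |
| Finite networks with path penalty $\rho$, uniformly in size | $\rho'(0+)=\infty$ | $\rho'(0+)<\infty$ |

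*Table 1: Summary for bi-Lipschitz decoders. Each entry is a statement about a class of models.*

**Contributions.**

1. We prove identifiability for flat decoders, even against competing decoders that are not injective (Theorem 3.1). The key step shows that the observed law determines, at almost every point, the sum of the Gaussian mixtures produced by the decoder's tangent maps (Theorem C.1).
2. We give three sufficient conditions for flatness (Theorem 3.2) and show that each is sharp (Proposition 3.4).
3. We characterize the concave path penalties under which the model can be estimated uniformly over all architectures (Theorem 3.3).

**Related work.** The closest results are those of Kivva et al. (2022), its extension to degenerate mixtures (Xu et al., 2026), and its extension to discontinuous and non-injective decoders (Wu, 2026). All three rely on open regions where the decoder is affine. Theorem C.1 generalizes the local mixture identity and the preimage count of Kivva et al. (2022, Appendix C), also used by Wu (2026), to decoders with no such regions. Our results contain the continuous, nondegenerate case of the affine identifiability theorem of Kivva et al. We do not treat discontinuous decoders or degenerate priors.

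Other restrictions on the decoder include conformality or approximate isometry (Buchholz et al., 2022; Buchholz and Schölkopf, 2024) and a sparse dependence pattern with anchor features (Moran et al., 2021). Xi and Bloem-Reddy (2023) give a general account of the resulting indeterminacies. The sparsity in Theorem 3.3 concerns paths, and it allows every output to depend on every latent variable.

Infinite networks and path norms are well studied in supervised learning (Neyshabur et al., 2015; Bach, 2017; E and Wojtowytsch, 2020). The relation between the norm and the total variation of the second derivative is due to Savarese et al. (2019) and Ongie et al. (2020). Curvature is known to limit the rate of ReLU approximation (Yarotsky, 2017; Petersen and Voigtlaender, 2018). We are not aware of earlier work that connects these ideas to the identifiability of latent variables.

## 2 Preliminaries

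We write $B_r$ for the ball of radius $r$ about the origin, $\mathcal H^k$ for Hausdorff measure, $\gamma=N(0,I_m)$, and $\sigma(t)=\max\{t,0\}$.

**Generative model.** We make one assumption on priors.

- **(P1)** The prior is a finite GMM with positive definite covariances. The number of components is unknown and may be one.

The noise is Gaussian with known covariance, possibly zero. Its characteristic function has no zeros, so two models $(P,f)$ and $(Q,g)$ have the same observed law exactly when $f_\sharp P=g_\sharp Q$.

**Networks.** A *ReLU network* is a countable weighted directed graph with $m$ input nodes, $n$ output nodes and no infinite backward path $\cdots\to v_2\to v_1$. Input node $i$ computes $x_i(z)=z_i$. Every other node $v$ forms

$$u_v(z)=b_v+\sum_{v'\to v}w_{vv'}\big(x_{v'}(z)-x_{v'}(0)\big).$$

Hidden nodes return $x_v=\sigma(u_v)$, and output nodes return $u_v$. In a finite network, subtracting $x_{v'}(0)$ only reparametrizes the biases. We discard edges of weight zero and nodes that do not lead to an output.

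The definition allows skip connections, infinitely wide layers, and residual networks with infinitely many blocks. For a path $\pi$ from an input to an output, let $w_\pi$ be the product of its weights. The *path norm* is $\sum_\pi|w_\pi|$. When it is finite, all the sums above converge (Appendix D).

We also consider shallow networks with a continuum of neurons:

$$f(z)=Wz+c+\int_{S^{m-1}\times\mathbb R}a(w,b)\,\big[\sigma(w\cdot z+b)-\sigma(b)\big]\,d\nu(w,b). \tag{2}$$

Here $\nu$ is a finite Borel measure and $a$ is bounded, measurable and $\mathbb R^n$-valued. A set is *purely unrectifiable* if it meets every Lipschitz curve in an $\mathcal H^1$-null set. Examples are all sets of Hausdorff dimension less than one, and the four-corner Cantor set, which has dimension one.

**Identifiability.** Models $(P,f)$ and $(Q,g)$ are *affinely equivalent* if $A_\sharp Q=P$ and $g=f\circ A$ for some invertible affine map $A$. A class is *identifiable* if any two of its members with the same observed law are affinely equivalent.

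## 3 Main results

### 3.1 Possible assumptions on $f$

- **(F1)** $f$ is *flat*: it is locally Lipschitz and, for every $r$,
$$\frac{Df(z+tv)-Df(z)}{t}\longrightarrow0\qquad(t\downarrow0)$$
in Lebesgue measure on $(z,v)\in B_r\times B_1$.
- **(F2)** $\mathcal H^m$-almost every $x\in\mathbb R^n$ has finitely many preimages.
- **(F3)** The points with exactly one preimage have positive $\mathcal H^m$-measure.
- **(F4)** $f$ is bi-Lipschitz on every ball.

Condition (F4) implies (F2) and (F3). By the area formula, (F2) also holds for any locally Lipschitz $f$ with $|f(z)|\to\infty$ as $|z|\to\infty$. A continuous map with finitely many affine pieces satisfies (F1) and (F2), and it satisfies (F4) if it is injective. A $C^2$ map is flat only if it is affine.

### 3.2 Main identifiability results

**Theorem 3.1.** *Let $P,Q$ satisfy (P1), let $f,g:\mathbb R^m\to\mathbb R^n$ satisfy (F1) and (F2), and suppose that the two models have the same observed law.*

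*(a) If $f$ satisfies (F3), then $A_\sharp Q=P$ for some invertible affine map $A$.*

*(b) If $f$ satisfies (F4), then $(P,f)$ and $(Q,g)$ are affinely equivalent.*

**Theorem 3.2.** *A locally Lipschitz map $f$ is flat in each of the following cases.*

*(a) It is a ReLU network with finite path norm.*

*(b) It has the form (2), with $\nu$ concentrated on a purely unrectifiable Borel set of $\sigma$-finite $\mathcal H^1$-measure.*

*(c) On every ball, it can be approximated with uniform error $o(N^{-2})$ by continuous piecewise affine maps that have at most $N$ pieces on each line.*

The two decoders in Theorem 3.1 need not fall under the same case. A network with $D$ hidden layers of width $k$ has at most $(k+1)^D$ pieces on a line. Hence (c) covers every decoder that such networks approximate to error $o(k^{-2D})$ as $k\to\infty$.

We now turn to finite networks. Let $\rho:[0,\infty)\to[0,\infty)$ be concave, increasing and unbounded, with $\rho(0)=0$. Fix $J\ge2$, $L>1$ and $R>m\rho(1)$. Let $\mathcal M$ consist of the pairs $(P,f)$ such that:

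- $P$ has mean zero, identity covariance and at most $J$ components, with $|\mu_j|\le L$ and $L^{-1}I\preceq\Sigma_j\preceq LI$;
- $f$ is a finite ReLU network **of any width and depth** with
$$\sum_\pi\rho(|w_\pi|)\le R,\qquad |f(0)|\le L,\qquad |f(z)-f(z')|\ge L^{-1}|z-z'|.$$

The number $m\rho(1)$ is the penalty of the coordinate inclusion $\iota:\mathbb R^m\to\mathbb R^n$. Because the priors are standardized, affine equivalences within $\mathcal M$ are orthogonal. We therefore use the pseudometric

$$d\big((P,f),(Q,g)\big)=\min_{O\in O(m)}\Big\{\|P-O_\sharp Q\|_{\rm TV}+\|f\circ O-g\|_{L^2(\gamma)}\Big\}.$$

**Theorem 3.3.** *The following are equivalent.*

*(a) $\rho(t)/t\to\infty$ as $t\downarrow0$.*

*(b) For every $\eta>0$ there is $\delta>0$ such that two models in $\mathcal M$ have $d<\eta$ whenever their observed laws are within $\delta$ in the bounded Lipschitz metric.*

*(c) Some estimator based on i.i.d. observations is consistent in $d$, uniformly over $\mathcal M$.*

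Thus $\rho(t)=t^p$ succeeds for every $0<p<1$, while $\rho(t)=t$ and $\rho(t)=\log(1+t)$ fail. The networks that witness the failure have one hidden layer. After each neuron is rescaled, their sum of squared weights is arbitrarily close to that of $\iota$. So weight decay fails as well, as soon as its budget exceeds the cost of $\iota$.

### 3.3 Special cases

**Nowhere affine decoders.** Let $m=n$ and
$$f(z)=z+\sum_{i\ge1}2^{-i-1}a_i\big[\sigma(w_i\cdot z+b_i)-\sigma(b_i)\big].$$
Take unit vectors $a_i,w_i$ and distinct hyperplanes $\{w_i\cdot z+b_i=0\}$ whose union is dense. Then $f$ is bi-Lipschitz and flat, but it is affine on no open set.

**Decoders without kinks.** Let $m=n=1$ and $f(z)=z+\int[\sigma(z-b)-\sigma(-b)]\,d\nu(b)$, where $\nu$ is finite, singular, atomless and of full support. Then $f$ is $C^1$, strictly convex, bi-Lipschitz and flat.

**Latent structure.** Kivva et al. (2022) refine affine identifiability under further assumptions on the prior, recovering individual coordinates and a multivariate discrete state. Those arguments use only the affine class of $P$, so they apply to flat decoders too.

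### 3.4 Counterexamples

Call $s:\mathbb R\to\mathbb R$ a *smooth rectifier* if $s'$ is absolutely continuous, $s''\in L^1$, $s'(-\infty)=0$ and $s'(\infty)=1$. Softplus, GELU and SiLU are examples.

**Proposition 3.4.** *For all $m\le n$, there are a bi-Lipschitz decoder $f$ and a non-Gaussian two-component GMM $Q$ with $f_\sharp\gamma=\iota_\sharp Q$. The same $f$ has all of the following properties.*

*(a) $f(z)=\iota z+e_1\sum_ia_i[\sigma(z_1-b_i)-\sigma(-b_i)]$, with $|a_i|=O(1/i)$ and locally uniform convergence. In particular, $\sum_i|a_i|^p<\infty$ for all $p>1$.*

*(b) It has the form (2) with $\nu$ concentrated on a line.*

*(c) It satisfies the condition of Theorem 3.2(c) with $O(N^{-2})$ in place of $o(N^{-2})$.*

*(d) For every smooth rectifier $s$, it is a countable one-hidden-layer network with activation $s$ and finite path norm.*

The linear decoder $\iota$ lies in each of these classes. So in each of them, the data cannot even distinguish one latent cluster from two.

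## 4 Conclusion

The identifiability of ReLU generative models comes from their lack of curvature, and it does not depend on the existence of linear regions. It survives infinite width and depth when the path weights are summable. To make it uniform over finite architectures, a concave path penalty must have infinite slope at zero.

Our thresholds concern classes of decoders. We do not claim that every class containing a non-flat decoder is nonidentifiable. Theorem 3.3 is also qualitative, and the optimal modulus of continuity for $\rho(t)=t^p$ remains open.

## A Proof outline

The argument has four parts.

1. (Appendices B and C) We develop a chain rule for derivatives in measure. Flatness then lets us differentiate the change of variables formula infinitely often, although its Jacobians may be discontinuous on a dense set. Summing the resulting Taylor series gives Theorem 3.1.
2. (Appendix D) We introduce a seminorm that measures the failure of flatness and is not increased by ReLU. This gives Theorem 3.2.
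3. (Appendix E) We construct the counterexample.
4. (Appendix F) We show that limits of networks in $\mathcal M$ are flat when $\rho'(0+)=\infty$, even if the depth diverges. Theorem 3.3 follows by compactness.

We use the following standard results.

- **Area formula** (Federer, 1969, 3.2.3 and 3.2.5). For locally Lipschitz $f$ and measurable $\psi\ge0$,
$$\int\psi\,Jf\,dz=\int\sum_{z\in f^{-1}(x)}\psi(z)\,d\mathcal H^m(x),\qquad Jf=\sqrt{\det(Df^\top Df)}.$$
Call $z$ *regular* if $Df(z)$ exists and has rank $m$. The nonregular points have $\mathcal H^m$-null image.
- **Decomposition** (Federer, 1969, 3.2.2). The regular points can be partitioned into countably many Borel sets, on each of which $f$ is bi-Lipschitz.
- **Besicovitch–Federer theorem** (Mattila, 1995, Theorem 18.1). A purely unrectifiable compact set of finite $\mathcal H^1$-measure in $\mathbb R^m$, $m\ge2$, has null orthogonal projection onto almost every line through the origin.

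## B Derivatives in measure

Let $E\subseteq\mathbb R^m$ be measurable. Continuity of translations in $L^1_{\rm loc}$ gives

$$\big|\{(z,v)\in(E\cap B_r)\times B_1:\ z+tv\notin E\}\big|\to0\qquad(t\downarrow0). \tag{3}$$

For measurable $u:E\to\mathbb R^k$ and $U:E\to\mathbb R^{k\times m}$, write $\partial u=U$ if

$$\frac{u(z+tv)-u(z)}t-U(z)v\to0$$

in measure on $(E\cap B_r)\times B_1$ for every $r$. By (3), the pairs for which the quotient is undefined can be ignored. By rescaling $t$, we may replace $B_1$ by any larger ball.

This derivative is linear, is unique up to null sets, restricts to measurable subsets, and is unaffected by changing $u$ on a null set. Flatness says that $\partial(Df)=0$ on $\mathbb R^m$.

**Lemma B.1.**

*(a) If $u$ is the restriction of a locally Lipschitz map on $\mathbb R^m$, then $\partial u=Du$. In particular, every Lipschitz map on $E$ has a derivative in measure.*

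*(b) If $\partial u$ exists and $F$ is $C^1$ on an open set containing $u(E)$, then $\partial(F\circ u)=DF(u)\,\partial u$.*

*(c) If $\phi:E\to\mathbb R^m$ is bi-Lipschitz and $\partial u$ exists on $\phi(E)$, then $\partial(u\circ\phi)=(\partial u\circ\phi)\,\partial\phi$.*

*Proof.* Part (a) follows from Rademacher's theorem and Lipschitz extension.

For (b), every sequence $t_k\downarrow0$ has a subsequence along which the defining convergence holds for almost every $(z,v)$. Apply the ordinary chain rule along this subsequence.

For (c), let $\Lambda$ be the bi-Lipschitz constant, and define
$$\Psi_t(z,v)=(z',v')=\Big(\phi(z),\frac{\phi(z+tv)-\phi(z)}t\Big).$$
Then $|v'|\le\Lambda$, and $z'$ is bounded for bounded $z$. The map $z\mapsto z'$ has a $\Lambda$-Lipschitz inverse, and so does $v\mapsto v'$ for fixed $z$. By Fubini's theorem, $|\Psi_t^{-1}(S)|\le\Lambda^{2m}|S|$ for measurable $S$, uniformly in $t$. Therefore
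$$\frac{u(z'+tv')-u(z')}t-\partial u(z')v'\to0$$
in measure as a function of $(z,v)$. Finally, $z'+tv'=\phi(z+tv)$, and $v'\to\partial\phi(z)v$ in measure by (a). ∎

By (c), flatness is preserved by invertible affine changes of the latent coordinates.

## C Identifiability of flat decoders

For a regular point $z$, let $T_zf(\zeta)=f(z)+Df(z)(\zeta-z)$ be the tangent affine map.

**Theorem C.1.** *Let $P,Q$ satisfy (P1), let $f,g$ satisfy (F1) and (F2), and suppose $f_\sharp P=g_\sharp Q$. For $\mathcal H^m$-almost every $x$, all preimages of $x$ are regular and*

$$\sum_{z\in f^{-1}(x)}(T_zf)_\sharp P=\sum_{y\in g^{-1}(x)}(T_yg)_\sharp Q. \tag{4}$$

*In particular, $|f^{-1}(x)|=|g^{-1}(x)|$.*

*Proof.* **Step 1: local branches.** Remove an $\mathcal H^m$-null Borel set, so that every remaining $x$ has finitely many preimages under $f$ and $g$, all of them regular. Let $p,q$ be the densities of $P,Q$. The area formula gives

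$$\sum_{z\in f^{-1}(x)}\frac{p(z)}{Jf(z)}=\sum_{y\in g^{-1}(x)}\frac{q(y)}{Jg(y)} \tag{5}$$

for almost every such $x$.

Partition the regular points of $f$ and $g$ into Borel sets $E_i$ and $F_j$ on which the respective maps are bi-Lipschitz. Classify $x$ by the finite sets $I=\{i:x\in f(E_i)\}$ and $I'=\{j:x\in g(F_j)\}$. There are countably many classes, so it suffices to treat one class $M$ of positive measure.

Since $p,q>0$, equation (5) shows that $I$ and $I'$ are both empty or both nonempty. The first case is trivial. In the second, fix $i_0\in I$ and let $E=E_{i_0}\cap f^{-1}(M)$. Define bi-Lipschitz maps on $E$ by
$$z_i=(f|_{E_i})^{-1}\circ f\quad(i\in I),\qquad y_j=(g|_{F_j})^{-1}\circ f\quad(j\in I').$$
Put $G_i=\partial z_i$ and $H_j=\partial y_j$.

**Step 2: the Jacobians have derivative zero.** Apply Lemma B.1 to $g\circ y_j=f$. This gives $Dg(y_j)H_j=Df$ almost everywhere on $E$. Hence $H_j$ is invertible, $Jf=Jg(y_j)|\det H_j|$, and
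$$H_j=Dg(y_j)^+Df,$$
where $+$ denotes the pseudoinverse.

Flatness and Lemma B.1(c) give $\partial(Df)=0$ and $\partial(Dg\circ y_j)=0$. The pseudoinverse is smooth on matrices of full column rank, so Lemma B.1(b) gives $\partial H_j=0$. The same reasoning gives $\partial G_i=0$.

**Step 3: differentiation.** Fix $w\in\mathbb Q^m$. We claim that for every $k\ge0$, almost everywhere on $E$,

$$\sum_{i\in I}|\det G_i|\,D^kp(z_i)[G_iw,\dots,G_iw]=\sum_{j\in I'}|\det H_j|\,D^kq(y_j)[H_jw,\dots,H_jw]. \tag{6}$$

For $k=0$, this is (5) multiplied by $Jf$. Each summand is a smooth function of $(z_i,G_i)$ or of $(y_j,H_j)$. Take $\partial$ of (6) and apply it to $w$. By Lemma B.1(b) and Step 2, the result is (6) for $k+1$. This proves the claim.

The densities $p$ and $q$ are entire. Divide (6) by $k!$, sum over $k$, and use continuity in $w$. At almost every $z\in E$ we obtain
$$\sum_i|\det G_i|\,p(z_i+G_iw)=\sum_j|\det H_j|\,q(y_j+H_jw)\qquad\text{for all }w\in\mathbb R^m.$$

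Each summand is a probability density in $w$. Push both sides forward by $w\mapsto f(z)+Df(z)w$. Because $Df(z)=Dg(y_j)H_j$, the $j$th summand on the right becomes $(T_{y_j}g)_\sharp Q$. The left side is treated in the same way. This proves (4), and comparing total masses gives the last assertion. ∎

**Proof of Theorem 3.1(a).** By (F3), we can choose $x$ satisfying (4) with a single preimage $z$ under $f$. Then $x$ has a single preimage $y$ under $g$, and $(T_zf)_\sharp P=(T_yg)_\sharp Q$. Comparing supports shows that the two injective affine maps have the same range. Take $A=(T_zf)^{-1}\circ T_yg$. ∎

**Proof of Theorem 3.1(b).** After affine changes of coordinates, $P$ and $Q$ both have mean zero and identity covariance.

By (F4), the measure $g_\sharp Q=f_\sharp P$ is absolutely continuous with respect to $\mathcal H^m$ and is concentrated on $f(\mathbb R^m)$. Hence there is a set $Y\subseteq\mathbb R^m$ of full Lebesgue measure such that, for $y\in Y$, the point $g(y)$ lies in $f(\mathbb R^m)$ and satisfies Theorem C.1.

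For $y\in Y$, put $\phi(y)=f^{-1}(g(y))$. As in part (a), $y$ is the only preimage of $g(y)$, so $\phi$ is injective on $Y$. Moreover,
$$A_y=(T_{\phi(y)}f)^{-1}\circ T_yg$$
pushes $Q$ to $P$. It is therefore linear and orthogonal, and it satisfies $A_yy=\phi(y)$. In particular, $|\phi(y)|=|y|$.

It follows from (F4) that $\phi$ is Lipschitz on each $Y\cap B_r$. Thus $\phi$ extends to a locally Lipschitz map on $\mathbb R^m$ with $f\circ\phi=g$. At points of $Y$ where $\phi$ is differentiable, the chain rule gives $D\phi(y)=A_y\in O(m)$. So $\phi$ is 1-Lipschitz. By the area formula and injectivity on $Y$, we also have $|\phi(S)|=|S|$ for every Borel set $S$.

We finish with a standard volume argument. Suppose $|\phi(y)-\phi(y')|<|y-y'|=2r$. The open balls of radius $r$ about $y$ and $y'$ are disjoint. Their images lie in two overlapping balls of radius $r$, whose union has strictly smaller volume. This is a contradiction.

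Hence $\phi$ is an isometry, and therefore affine. It equals $A_y$ for almost every $y$, so $\phi_\sharp Q=P$. ∎

## D Conditions that guarantee flatness

Flatness can be checked coordinatewise, so we consider scalar functions.

### D.1 Technical lemmas

For $u:\mathbb R\to\mathbb R$, let
$$V(u)=\sup\Big(|d_1|+\sum_{i<k}|d_{i+1}-d_i|+|d_k|\Big).$$
The supremum is over $t_0<\dots<t_k$, and $d_i$ is the slope of the chord over $[t_{i-1},t_i]$. If $u$ is piecewise affine, then $V(u)$ is the variation of its sequence of slopes with a zero appended at each end. For $u:\mathbb R^m\to\mathbb R$, let $V(u)$ be the supremum over all lines, parametrized at unit speed.

The seminorm $V$ vanishes on constants and is lower semicontinuous under pointwise convergence. Also, $u$ is $V(u)/2$-Lipschitz, and $V(z_i)=2$.

**Lemma D.1.** $V(\sigma\circ u)\le V(u)$.

*Proof.* It suffices to work on a line. Given nodes $t_0<\dots<t_k$, replace $u$ by its piecewise affine interpolant, extended by constants. This does not increase $V(u)$, and it does not change the values of $\sigma\circ u$ at the nodes.

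Applying $\sigma$ now replaces the slopes on each maximal interval where $u\le0$ by zero. The slope preceding such an interval is nonpositive and the slope following it is nonnegative, counting the appended zeros. Zero lies between them, so the variation does not increase. ∎

For locally Lipschitz $u$, define
$$\kappa_r(u)=\sup_{K>0}\ \limsup_{t\downarrow0}\int_{B_r}\int_{B_1}\min\Big\{K,\frac{|Du(z+tv)-Du(z)|}{t}\Big\}\,dv\,dz.$$
This is a seminorm, possibly infinite. The function $u$ is flat exactly when $\kappa_r(u)=0$ for all $r$.

**Lemma D.2.** *Let all functions below be locally Lipschitz.*

*(a) $\kappa_r(u)\le C_rV(u)$, where $C_r$ depends only on $r$ and $m$.*

*(b) If at every point $u$ equals one of $u_1,\dots,u_l$, then $\kappa_r(u)\le\sum_i\kappa_r(u_i)$. In particular, $\kappa_r(\sigma\circ u)\le\kappa_r(u)$.*

*Proof.* (a) On every line, $u''$ is a measure of mass at most $V(u)$. By Fubini's theorem, for each unit vector $e$ the distribution $\partial_e^2u$ is a measure of mass at most $C(r+1)^{m-1}V(u)$ on $B_{r+1}$. By polarization, the same holds for $D^2u$ with a different constant. Now use the translation estimate for functions of bounded variation:
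$$\int_{B_r}|Du(z+tv)-Du(z)|\,dz\le t\,|D^2u|(B_{r+1})\qquad(t\le1,\ |v|<1).$$

(b) Partition $\mathbb R^m$ into measurable sets $E_i$ on which $u=u_i$. Then $Du=Du_i$ almost everywhere on $E_i$. By (3), the pairs for which $z$ and $z+tv$ lie in different sets have measure tending to zero. The integrand is bounded by $K$ on those pairs. On the other pairs it equals the integrand for some $u_i$. ∎

### D.2 Proof of Theorem 3.2

**(a)** Let $\omega_v$ be the sum of the absolute weights of all paths from an input to $v$, with $\omega_v=1$ at inputs. These numbers are finite and satisfy $\omega_v=\sum_{v'}|w_{vv'}|\omega_{v'}$.

We show by well-founded induction that $x_v$ is well defined and flat, with $V(x_v)\le2\omega_v$. This is clear at the inputs. If it holds for all predecessors of $v$, then each $x_{v'}$ is $\omega_{v'}$-Lipschitz. So the series for $u_v$ converges locally uniformly, and $V(u_v)\le2\omega_v$.

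Every finite part of that series is flat. The remainder has arbitrarily small $V$, so Lemma D.2(a) gives $\kappa_r(u_v)=0$. Lemmas D.1 and D.2(b) complete the induction.

**(b)** Assume $|a|\le1$. Given $\eta>0$, choose a compact, purely unrectifiable set $\Theta$ with $\mathcal H^1(\Theta)<\infty$ and $\nu(\Theta^c)<\eta$. The part of (2) that comes from $\Theta^c$ has $V\le2\eta$.

Let $\Gamma$ be the union of the hyperplanes $\{w\cdot z+b=0\}$ over $(w,b)\in\Theta$. It is closed, and the rest of (2) is locally affine outside it. If $\Gamma$ is null, that part is flat. Then $\kappa_r(f)\le2C_r\eta$, and we are done.

We show that $\Gamma$ is null by the duality of Besicovitch (1964). For $m=1$, it follows directly from $\mathcal H^1(\Theta)=0$. For $m\ge2$, split $\Theta$ into finitely many compact parts, on each of which some coordinate of $w$ has constant sign and is bounded away from zero. Suppose this coordinate is $w_m$. The bi-Lipschitz map
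$$(w,b)\mapsto-\,(w_1,\dots,w_{m-1},b)/w_m$$
sends that part to a purely unrectifiable compact set $\Xi\subset\mathbb R^m$ of finite length.

The hyperplanes now have equations $z_m=\xi\cdot(z',1)$ with $\xi\in\Xi$, where $z'=(z_1,\dots,z_{m-1})$. The slice of their union over $z'$ is thus a rescaled orthogonal projection of $\Xi$ onto the line spanned by $(z',1)$. By the Besicovitch–Federer theorem, this slice is null for almost every $z'$. Fubini's theorem finishes the proof.

**(c)** We use the dyadic argument behind inverse theorems in nonlinear approximation (DeVore, 1998). Choose approximants $f_N$ with error at most $\epsilon_NN^{-2}$ on $B_{r+1}$, where $\epsilon_N\downarrow0$.

On each line, $f_{2N}-f_N$ has at most $3N$ pieces. On $B_{r+1}$, its absolute value is at most $2\epsilon_NN^{-2}$. Its variation along each chord is therefore at most $12\epsilon_N/N$. Integrate over chords parallel to the axes, and sum over $N,2N,4N,\dots$ to get
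$$\|Df-Df_N\|_{L^1(B_{r+1})}\le C\epsilon_N/N.$$

Almost every line meets the boundaries between pieces of $f_N$ only transversally and inside facets. By continuity, a jump of $Df_N$ across a facet is normal to that facet, so it creates a breakpoint on the line. Consequently, the pairs $(z,v)\in B_r\times B_1$ with $Df_N(z+tv)\ne Df_N(z)$ have measure at most $CNt$.

The integral defining $\kappa_r(f)$ is therefore at most
$$C\Big(\frac{\epsilon_N}{Nt}+KNt\Big).$$
Take $N=\lceil\eta/t\rceil$. Let $t\downarrow0$ and then $\eta\downarrow0$. ∎

## E Construction of the counterexample

Fix $0<\theta<1$. For $0<\lambda\le1/2$, let
$$Q_\lambda=(1-\lambda)N(0,1)+\lambda N(0,\theta^2).$$
This law is not Gaussian. Let $h=h_\lambda$ be the increasing map with $h_\sharp N(0,1)=Q_\lambda$. It is smooth and odd, and $h'>0$.

**Lemma E.1.** *We have $h'(\pm\infty)=1$. The quantity $M_\lambda=\int|h''|$ is finite and tends to zero as $\lambda\downarrow0$.*

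*Proof.* Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and let $q$ and $\bar G$ be those of $Q_\lambda$. All estimates below are for $z\to\infty$ and are uniform in $\lambda$. The normal hazard rate $\chi=\varphi/\bar\Phi$ satisfies $\chi(z)\ge z$ and $\chi(z)=z+z^{-1}+O(z^{-3})$.

On $[0,\infty)$ we have $\bar\Phi/2\le\bar G\le\bar\Phi$. Since $\bar G(h(z))=\bar\Phi(z)$, it follows that $h(z)\le z$ and $\int_{h(z)}^z\chi\le\log2$. Hence $h(z)=z+O(1/z)$.

For some $c>0$, we have $q/\bar G=\chi\cdot(1+O(e^{-cz^2}))$ and $q'(z)/q(z)=-z+O(e^{-cz^2})$. Using $h'=\varphi/q(h)$, and decreasing $c$ if necessary,
$$h'=\frac{\chi(z)}{\chi(h)}\big(1+O(e^{-cz^2})\big)\to1.$$
It follows that
$$hh'=\big(z+z^{-1}+O(z^{-3})\big)\big(1-z^{-2}+O(z^{-4})\big)=z+O(z^{-3}),$$
and therefore
$$\frac{h''}{h'}=-z-h'\,\frac{q'(h)}{q(h)}=O(z^{-3}).$$

As $\lambda\downarrow0$, the map $h_\lambda$ converges to the identity in $C^2$ on compact sets. Oddness and dominated convergence complete the proof. ∎

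We will need finite approximations of $h$. Divide $\mathbb R$ into $2^k$ intervals $I_i$, each with $\int_{I_i}|h''|=2^{-k}M_\lambda$. Choose $b_i$ in the interior of $I_i$, put $a_i=\int_{I_i}h''$, and define
$$h_k(z)=z+\sum_{i=1}^{2^k}a_i\big[\sigma(z-b_i)-\sigma(-b_i)\big].$$
Then

$$|a_i|\le2^{-k}M_\lambda,\qquad \|h_k'-1\|_\infty\le M_\lambda,\qquad \|h_k'-h'\|_\infty\le2^{-k}M_\lambda. \tag{7}$$

**Proof of Proposition 3.4.** Let $f(z)=\iota(h(z_1),z_2,\dots,z_m)$ and $Q=Q_\lambda\otimes N(0,I_{m-1})$. Then $f$ is bi-Lipschitz by Lemma E.1, and $f_\sharp\gamma=\iota_\sharp Q$.

(a) Write $h=h_0+\sum_k(h_{k+1}-h_k)$. After merging equal breakpoints, the $k$th block has at most $3\cdot2^k$ neurons, with weights $O(2^{-k})$. Listing the blocks in order gives weights $O(1/i)$.

Within a block, list the neurons by increasing breakpoint. The slopes of a partial block are then slopes of $h_{k+1}-h_k$, and these are $O(2^{-k})$ by (7). So the full series converges locally uniformly.

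(b) We have $h(z)=z+\int h''(b)[\sigma(z-b)-\sigma(-b)]\,db$. Take $\nu$ to be the image of $|h''(b)|\,db$ under $b\mapsto(e_1,-b)$.

(c) Interpolate the smooth function $h$ at equally spaced points.

(d) We use an atomic decomposition as in Bonsall (1991). The kernels $k_\epsilon=\epsilon^{-1}s''(\cdot/\epsilon)$ form an approximate identity. Given $\psi\in L^1$, approximate it by $\psi*k_\epsilon$ and discretize the convolution. This yields a finite sum $\sum_ic_ik_\epsilon(\cdot-b_i)$ within $\|\psi\|_1/2$ of $\psi$ in $L^1$, with $\sum_i|c_i|\le\|\psi\|_1$.

Start from $\psi=h''$ and repeat on the remainder. We obtain $h''=\sum_ic_ik_{\epsilon_i}(\cdot-b_i)$ with $\sum_i|c_i|\le2M_\lambda$. Integrating twice gives
$$h(z)=z+\sum_ic_i\epsilon_i\Big[s\Big(\frac{z-b_i}{\epsilon_i}\Big)-s\Big(\frac{-b_i}{\epsilon_i}\Big)\Big].$$
The path through the $i$th neuron has weight $c_i$. ∎

## F Identifiability uniformly in width and depth

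A *formula* is a finite expression built from constants and *leaves* $wz_i$ by binary sums and the two truncations $\max\{\cdot,0\}$ and $\min\{\cdot,0\}$. Its *weight* is the sum of $|w|$ over its leaves. By Lemma D.1, a formula of weight $\tau$ has $V\le2\tau$.

For real $c$, the function $c\,\sigma(u)$ is a truncation of $cu$. Hence each output of a finite ReLU network unrolls into a formula with one leaf of coefficient $w_\pi$ for every path $\pi$ to that output.

**Lemma F.1.** *Let $u_k$ be formulas of uniformly bounded weight. Suppose that each has at most $K$ marked leaves, and that its unmarked leaves have total weight $\tau_k$. If $u_k-u_k(0)\to u$ locally uniformly, then*
$$\kappa_r(u)\le6C_r\limsup_k\tau_k.$$

The bound depends neither on $K$ nor on the depth of the formulas.

*Proof.* We use induction on $K$ and pass to subsequences freely. If there are no marked leaves, lower semicontinuity of $V$ and Lemma D.2(a) give the result.

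Otherwise, let $x_k$ be the smallest subformula that contains all the marked leaves. It is either a single leaf, or a sum $x_k'+x_k''$ in which each summand has fewer than $K$ marked leaves. Let $\tau_k^0$ be the total weight of the leaves outside $x_k$.

We obtain $u_k$ from $x_k$ by a chain of operations. Each is a truncation or the addition of a formula with no marked leaves. However long this chain is, it can be written as

$$u_k=\min\{\max\{x_k+\ell_k,\alpha_k\},\beta_k\},\qquad\alpha_k\le\beta_k. \tag{8}$$

Here $\ell_k,\alpha_k,\beta_k$ are formulas of weight at most $\tau_k^0$, except that we allow $\alpha_k\equiv-\infty$ and $\beta_k\equiv+\infty$. To verify this, start from $(\ell,\alpha,\beta)=(0,-\infty,+\infty)$. Adding a formula adds it to all three entries. A truncation is applied to $\alpha$ and $\beta$ and leaves $\ell$ unchanged. Both updates preserve (8), and each leaf appears at most once in each entry.

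By (8), at every point $u_k$ equals one of $x_k+\ell_k$, $\alpha_k$ and $\beta_k$. We omit those that are identically infinite.

All the subformulas involved are uniformly Lipschitz. After subtracting their values at zero, we may assume that $x_k,\ell_k,\alpha_k,\beta_k$ converge locally uniformly to $x,\ell,\alpha,\beta$, and likewise for $x_k',x_k''$. We may also assume that the weights converge. Finally, we may assume that the three offsets
$$(x_k+\ell_k-u_k)(0),\qquad(\alpha_k-u_k)(0),\qquad(\beta_k-u_k)(0)$$
converge in $[-\infty,\infty]$.

At a given point, one of the three alternatives occurs for infinitely many $k$, and its offset must then have a finite limit. So at every point $u$ equals one of $x+\ell$, $\alpha$ and $\beta$, plus the corresponding fixed constant. Lemma D.2 gives
$$\kappa_r(u)\le\kappa_r(x)+\kappa_r(\ell)+\kappa_r(\alpha)+\kappa_r(\beta)\le\kappa_r(x)+6C_r\lim_k\tau_k^0.$$

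If $x_k$ is a leaf, then $x$ is linear and $\kappa_r(x)=0$. Otherwise, apply the induction hypothesis to $x_k'$ and $x_k''$. Their unmarked weights sum to $\tau_k-\tau_k^0$, which gives the claim. ∎

**Proof of Theorem 3.3.** By concavity, $t/\rho(t)$ is nondecreasing. Choose $T$ with $\rho(T)>R$. Every path of a network in $\mathcal M$ has $|w_\pi|\le T$, so its path norm is at most $RT/\rho(T)$. In particular, the decoders are uniformly Lipschitz.

**(a) ⇒ (b).** We first show that every locally uniform limit $f$ of decoders in $\mathcal M$ is flat. Fix $\epsilon>0$ and mark the paths with $|w_\pi|\ge\epsilon$. There are at most $R/\rho(\epsilon)$ of them, and the others have total weight at most $R\epsilon/\rho(\epsilon)$. By Lemma F.1, each coordinate of $f$ satisfies
$$\kappa_r\le6C_rR\,\frac{\epsilon}{\rho(\epsilon)}.$$
Under (a), this tends to zero with $\epsilon$.

Suppose now that (b) fails. Then there are models $(P_k,f_k)$ and $(Q_k,g_k)$ in $\mathcal M$ with $d\ge\eta$, whose observed laws have bounded Lipschitz distance tending to zero.

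Along a subsequence, the priors converge in total variation to standardized GMMs $P,Q$ that satisfy (P1). The decoders converge locally uniformly and in $L^2(\gamma)$ to maps $f,g$, which are bi-Lipschitz and flat. The two limiting models have the same observed law. By Theorem 3.1(b), they are related by an affine map, which must be orthogonal. Hence $d\to0$, a contradiction.

**(b) ⇒ (c).** The observed laws have uniformly bounded second moments. Empirical measures therefore converge in probability in the bounded Lipschitz metric, uniformly over $\mathcal M$.

Choose a countable family of models whose observed laws are dense among those of $\mathcal M$. Return the first member whose distance to the empirical measure exceeds the infimum by at most the reciprocal of the sample size. Its observed law converges to the true one uniformly over $\mathcal M$, and (b) gives uniform consistency in $d$.

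**(c) ⇒ (a).** Suppose (a) fails, so that $\rho(t)\le Ct$ for some $C$. In Appendix E, choose $\theta^2\in(1/L,1)$ and then choose $\lambda$ small. Let $c_\lambda^2=1-\lambda+\lambda\theta^2<1$ be the variance of $Q_\lambda$.

Let $\widetilde Q$ be the standardization of $Q_\lambda\otimes N(0,I_{m-1})$, and put
$$g(z)=\iota(c_\lambda z_1,z_2,\dots,z_m),\qquad f_k(z)=\iota(h_k(z_1),z_2,\dots,z_m).$$
For small $\lambda$, the model $(\widetilde Q,g)$ belongs to $\mathcal M$. By (7), $f_k$ has penalty at most $m\rho(1)+CM_\lambda$ and lower Lipschitz constant at least $1-M_\lambda$. So by Lemma E.1, $(\gamma,f_k)\in\mathcal M$ for every $k$, once $\lambda$ is small enough.

By (7), the density of $(h_k)_\sharp N(0,1)$ converges almost everywhere to that of $Q_\lambda$. Scheffé's lemma shows that the observed law of $(\gamma,f_k)$ converges in total variation to that of $(\widetilde Q,g)$. On the other hand, since $\gamma$ is rotation invariant,
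$$d\big((\gamma,f_k),(\widetilde Q,g)\big)\ge\|\gamma-\widetilde Q\|_{\rm TV}=:d_0>0\qquad\text{for all }k.$$

For any sample size, we can choose $k$ so that the two laws of the sample are within $1/2$ in total variation. Every estimator then has error at least $d_0/2$, with probability at least $1/4$, under one of the two models. Hence (c) fails. ∎
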